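# Tight Conditional Lower Bounds for Exact Bipartite Crossing Minimization

Claude

*Autonomous unpublished manuscript*

Bipartite crossing minimization is a central special case of quadratic linear ordering. If one layer has $n$ vertices and the other has $O(n)$, it can be solved in time $(n!)^{1+o(1)}$ by trying every order of the first layer. It has been open whether single-exponential time is possible.

We show that this enumeration is essentially optimal under the strong exponential time hypothesis. Under this hypothesis, for every $\delta>0$ there is a constant $C$ such that time $O((n!)^{1-\delta})$ is impossible for simple, unweighted graphs with layers of $n$ and at most $Cn$ vertices. The ordinary exponential time hypothesis already excludes time $2^{o(n\log n)}$. Together with a recent theorem of Pelleriti and Pokutta, our reduction also gives an unconditional bound: a linear or semidefinite relaxation whose feasible region does not depend on the graph needs size $2^{\Omega(n\log n)}$ to be exact for all graphs with $n$ vertices per layer.

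*Key words:* crossing minimization; quadratic linear ordering; exact algorithms; exponential time hypothesis; extended formulations

## 1. Introduction

A two-layer drawing of a bipartite graph is given by a linear order on each of its two vertex classes. Two edges cross if their ends appear in opposite orders. Minimizing the number of crossings is an NP-hard problem (Garey and Johnson 1983) that goes back to Harary and Schwenk (1972) and underlies layered graph drawing (Sugiyama et al. 1981).

There are two main approaches to solving it exactly. Jünger and Mutzel (1997) run through the orders of the smaller layer and solve a linear ordering problem for each of them. If the layers have $n\le n'$ vertices and the subproblems are solved by dynamic programming (Bodlaender et al. 2012), this takes time $n!\,2^{n'}$ up to a polynomial factor. Buchheim et al. (2010) treat both layers at once, as a quadratic linear ordering problem. They identify its polytope with a face of a cut polytope, and their semidefinite relaxation solves most of their test instances without branching. This suggests two questions. Can the factorial enumeration be avoided on all graphs? And can some relaxation of moderate size always close the gap?

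The first question is raised explicitly by Caroppo et al. (2024), who describe a single-exponential algorithm as an elusive goal. Fomin et al. (2025) decide in time $2^{O(\sqrt k\log k)}$, up to polynomial terms, whether $k$ crossings suffice. However, $k$ can be as large as the fourth power of the number of vertices, up to a constant. We know of no earlier superexponential lower bound in the number of vertices.

We answer both questions in the negative, the first under standard complexity assumptions. The exponential time hypothesis (ETH) excludes time $2^{o(n\log n)}$ on graphs with $n$ vertices. The strong exponential time hypothesis (SETH) determines the exponent: for each $\delta>0$ there is a $C$ such that time $O((n!)^{1-\delta})$ is impossible for $n\le n'\le Cn$. In this range, enumeration takes time $(n!)^{1+o(1)}$. For the second question, we show that exact linear and semidefinite relaxations with a feasible region independent of the graph have size $2^{\Omega(n\log n)}$. This last result uses a theorem of Pelleriti and Pokutta (2026) and no complexity assumption.

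The closest earlier result is due to Kim and Gonçalves (2013). They show that ETH excludes time $2^{o(n\log n)}$ for maximizing the number of satisfied ordering constraints of arity four. We borrow their idea of encoding a value by the position of an element in a chain, with the chain held in place by auxiliary elements and an exchange argument. Packing logarithmically many variables into one element, and separating interactions by coloring, are also known techniques; see Lokshtanov et al. (2011) and Cygan et al. (2017).

In those reductions, the constraints can be chosen individually. In crossing minimization, all coefficients of the objective function are $2\times2$ minors of a single 0–1 matrix, so an edge added for one purpose interacts with the whole graph. Moreover, the sharp exponent leaves room for only $o(n)$ auxiliary vertices on the smaller layer. Our main idea is to add a compressed mirror image of each layer, which cancels all unwanted interactions exactly. The remaining terms can express arbitrary functions of two positions with small nonnegative integer values. A second construction forces the required orders with a sublinear number of vertices.

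We develop the tools for forcing orders in §2 and give the reduction in §3. The lower bounds for algorithms and for relaxations follow in §4.

## 2. Structural Results

All graphs are simple and bipartite, with a given upper and lower layer. Logarithms are binary. We write $\mathrm{cr}(G,\pi)$ for the number of crossings in a drawing $\pi$ of $G$, and $\mathrm{bcr}(G)$ for its minimum. For vertices $x,x'$ of one layer, let $s(x,x')$ be $1$, $-1$, or $0$ according to whether $x$ is to the left of, to the right of, or equal to $x'$.

Let $A$ be the adjacency matrix and $\iota(G)$ the number of pairs of disjoint edges. Two edges $xy$ and $x'y'$ cross if and only if $s(x,x')s(y,y')=-1$. Therefore
$$
\mathrm{cr}(G,\pi)=\frac{\iota(G)}2-\frac12\sum_{\{x,x'\}}\sum_{\{y,y'\}}s(x,x')\,s(y,y')\,\bigl(A_{xy}A_{x'y'}-A_{xy'}A_{x'y}\bigr),\tag{1}
$$
where the sums run over the pairs of upper and of lower vertices. For a pair on either layer, the coefficient of $s(x,x')$ in the double sum is the *pull*
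$$
w(x,x')=\sum_{y\in\Gamma(x)}\ \sum_{y'\in\Gamma(x')}s(y,y'),
$$
where $\Gamma$ denotes the neighborhood. The pull is antisymmetric, depends only on the order of the opposite layer, and satisfies $|w(x,x')|\le\deg(x)\deg(x')$. If $x'$ directly follows $x$, then exchanging the two vertices changes the number of crossings by $w(x,x')$.

### 2.1. Sorters

Let $U$ be a set of vertices on one layer, with labels $\ell\colon U\to\{0,\dots,B^t-1\}$. A *sorter* for $U$ with base $B$, length $t$, and strength $\mu$ consists of new vertices on the opposite layer. For $0\le j<t$ and $0\le c<B$, it has a left class $P^-_{j,c}$ and a right class $P^+_{j,c}$, each with $2^j\mu$ vertices. A vertex $x\in U$ is joined to all of $P^-_{j,c}\cup P^+_{j,c}$ if $c$ is the coefficient of $B^j$ in the base-$B$ expansion of $\ell(x)$.

Write $P_j^\pm$ for the sequence $P^\pm_{j,0},\dots,P^\pm_{j,B-1}$. The *standard order* of the sorter is
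$$
P^-_{t-1},\dots,P^-_0,\qquad P^+_0,\dots,P^+_{t-1}.
$$

LEMMA 1. *Suppose that a sorter for $U$ is drawn in standard order. Let $x,x'$ be vertices on the layer of $U$ whose neighbors outside the sorter all lie between the left and the right classes. Then the terms of $w(x,x')$ that involve a vertex of the sorter add up to*

(a) *zero, if $x\notin U$ or $x'\notin U$ or $\ell(x)=\ell(x')$;*

(b) *at least $\mu^2$, if $x,x'\in U$ and $\ell(x)<\ell(x')$.*

PROOF. Give level $j$ to the vertices of $P_j^\pm$, and level $-1$ to all other neighbors of $x$ and $x'$. For $j\ge0$, a vertex of level less than $j$ has half of the level-$j$ neighbors of $x$ on each side, and likewise for $x'$. Hence the terms $s(y,y')$ with $y$ and $y'$ on different levels cancel.

Terms with both vertices on level $j\ge0$ exist only if $x,x'\in U$. Let $c$ and $c'$ be the corresponding digits of their labels. The left–right terms cancel the right–left terms, and the other terms add up to $2\cdot4^j\mu^2\operatorname{sgn}(c'-c)$. This proves (a). In case (b), let $j$ be the highest position in which the labels differ. The total is then at least
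$$
2\mu^2\Bigl(4^j-\sum_{i<j}4^i\Bigr)\ge\mu^2.\qquad\square
$$

### 2.2. Zones

A sorter works only if its own classes are in place. To hold a small number of sets in place, we use a blown-up caterpillar. This follows the practice of forcing drawings by heavy edges (Garey and Johnson 1983).

Let the vertices of a graph $H$ be partitioned into possibly empty *zones* $Z_1,\dots,Z_z$, with the odd zones on the upper layer and the even zones on the lower layer. A *spine of width* $\Lambda$ consists of new classes $S_{-1},\dots,S_{z+2}$ of $\Lambda$ vertices each, with the even classes on the upper layer and the odd classes on the lower layer. We join $S_i$ completely to $S_{i+1}$ and to $Z_i$, whenever these sets exist. A drawing is *zoned* if, on both layers, the sets $Z_i$ and $S_i$ appear one after another in the order of their indices.

LEMMA 2. *Let $H$ have maximum degree $\Delta$, and let $G$ arise from $H$ by adding a spine of width $\Lambda$. If $G$ has at most $N$ vertices and $\Lambda^3>3N^2\Delta$, then $G$ has an optimal drawing that is zoned.*

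PROOF. All vertices of $S_i$ have the same neighborhood, so the number of crossings between the edges of any two of them is constant. Start from an optimal drawing, and choose a vertex of $S_i$ whose edges have the fewest crossings with edges not incident to $S_i$. Moving all of $S_i$ next to this vertex does not increase the number of crossings. It also does not split another class that is already consecutive. We may therefore restrict ourselves to drawings in which all spine classes are consecutive.

Contract each class to one vertex. The edges $S_iS_{i+1}$ get weight $\Lambda^2$, the edges between $S_i$ and $Z_i$ get weight $\Lambda$, and the edges of $H$ keep weight $1$. A crossing costs the product of the two weights. The total cost differs from the original number of crossings by a constant: for distinct $b,b'\in S_i$ and distinct neighbors $x,x'$ of $S_i$, exactly one of the pairs $\{xb,x'b'\}$ and $\{xb',x'b\}$ crosses.

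The hypothesis implies $\Delta\le\Lambda\le N$. The graph $H$ has at most $N\Delta$ edges, and the new edges have total weight at most $N\Lambda$. All edges together thus weigh at most $2N\Lambda$. In a zoned drawing, the new edges form a caterpillar drawn without crossings. Such a drawing therefore costs at most $N\Delta\cdot2N\Lambda<\Lambda^4$.

It follows that no two edges of the path $S_{-1},\dots,S_{z+2}$ cross in an optimal drawing. After reflecting the drawing if necessary, $S_{-1}$ is to the left of $S_1$. Since $S_iS_{i+1}$ and $S_{i+2}S_{i+3}$ do not cross, induction shows that $S_i$ is to the left of $S_{i+2}$ for all $i$.

Call $x\in Z_i$ misplaced if it is not between $S_{i-1}$ and $S_{i+1}$. In that case $xS_i$ crosses $S_{i-2}S_{i-1}$ or $S_{i+1}S_{i+2}$, at cost $\Lambda^3$. Suppose that $m\ge1$ vertices are misplaced, and move them all into their proper gaps. All crossings between new edges disappear, which saves at least $m\Lambda^3$. Each crossing that is created involves an edge of $H$, and one of its two edges ends in a moved vertex. These crossings cost at most
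$$
m\,(\Delta\cdot2N\Lambda+\Lambda\cdot N\Delta)\le3mN^2\Delta<m\Lambda^3,
$$
contradicting optimality. $\square$

## 3. The Reduction

A *$(k,d)$-system* $F$ is a list of constraints on $N$ Boolean variables. Each constraint is an arbitrary Boolean function on a nonempty set of at most $k$ variables, called its scope. Each variable lies in the scope of at most $d$ constraints. Let $\mathrm{sat}(\xi)$ be the number of constraints satisfied by an assignment $\xi$.

Throughout this section, $k$, $d$, and $\varepsilon\in(0,1/2]$ are fixed, and $N$ is sufficiently large. Hidden constants may depend on $k,d,\varepsilon$, and $\tilde O$ also hides powers of $\log N$. We set
$$
r=\lfloor(1-\varepsilon)\log N\rfloor,\qquad r'=\Bigl\lfloor\frac{\varepsilon\log N}{4k}\Bigr\rfloor,\qquad K=2^r,\qquad K'=2^{kr'},\qquad W=2r'.
$$
Thus $K\le N^{1-\varepsilon}$ and $K'\le N^{\varepsilon/4}$.

### 3.1. Items and Regions

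Divide the variables into $\lceil N/r\rceil$ groups of size at most $r$, the *upper items*. Divide the constraints into $O(N/\log N)$ nonempty groups of size at most $r'$, the *lower items*. An upper item takes values $\alpha\in\{1,\dots,K\}$, and a lower item takes values $\beta\in\{1,\dots,K'\}$. Each value stands for an assignment to the variables occurring in the item, and every such assignment is represented.

An upper item $u$ and a lower item $v$ form a *link* if some variable occurs in both. Every item has $O(\log N)$ links. For each lower item, we mark one of its links. The *reward* of a link $uv$ is
$$
f_{uv}(\alpha,\beta)=r'\,[\alpha\text{ and }\beta\text{ agree on common variables}]+[uv\text{ is marked}]\;\mathrm{sat}_v(\beta),
$$
where brackets denote indicators and $\mathrm{sat}_v(\beta)$ counts the constraints of $v$ satisfied by $\beta$. We have $0\le f_{uv}\le W$.

Let $\lambda$ be the number of links. Give values to all items, and let $\xi$ be the assignment described by the upper values. Then
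$$
\sum_{uv}f_{uv}(\alpha_u,\beta_v)\le r'\lambda+\mathrm{sat}(\xi),\tag{2}
$$
with equality if all lower values agree with $\xi$. Indeed, a lower item that disagrees with $\xi$ loses at least $r'$ in the first terms of its rewards and gains at most $r'$ in the second.

LEMMA 3. *In polynomial time, we can partition the upper items into $M=\lceil N^{\varepsilon/2}\rceil$ sets of size at most $N^{1-\varepsilon/2}$, and the lower items into $M'$ sets of size at most $M$, where $M\le M'=\tilde O(N^{1-\varepsilon/2})$, such that at most one link joins any upper set to any lower set. Empty sets are allowed.*

PROOF. Color the upper items greedily with $O(\log^2N)$ colors, so that two items linked to a common lower item get different colors. Cut the color classes into pieces of size at most $N^{1-\varepsilon/2}$. This can be done with $O(N^{\varepsilon/2}/\log N+\log^2N)\le M$ pieces.

Say that two lower items conflict if they have links to the same piece. Each lower item has $\tilde O(N^{1-\varepsilon/2})$ conflicts, so greedy coloring gives $\tilde O(N^{1-\varepsilon/2})$ sets without conflicts. Such a set contains at most one item linked to a given piece, and this item has only one link to the piece. Since every lower item has a link, the set has at most $M$ elements. Finally, add empty sets as needed. $\square$

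The items will be vertices of our graph. To each upper set we add a sequence of $4KW$ new vertices, called *anchors*. The sequence consists of $2K$ *steps*, each made of $W$ *negative* anchors followed by $W$ *positive* anchors. To each lower set we add $2K'$ such steps. A set of items together with its anchors is a *region*. Let $X$ and $Y$ be the unions of the upper and of the lower regions.

We fix a *reference order* on each of $X$ and $Y$. It lists the regions one after another. Within a region, it lists first the items and then the sequence of anchors.

### 3.2. Encoding the Rewards

We now define a graph $G_0$ with layers $X$ and $Y$. Two regions without a link have no edges between them. Consider a link $uv$, with $u$ in the region $R$ and $v$ in the region $Q$. For $0\le i\le2K$ and $0\le j\le2K'$, define
$$
g_{uv}(i,j)=\begin{cases}f_{uv}(\alpha,\beta)&\text{if }i=2\alpha-1\text{ and }j=2\beta-1,\\0&\text{if }i\text{ or }j\text{ is even.}\end{cases}
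$$
For $i,j\ge1$, let
$$
m(i,j)=g_{uv}(i,j)-g_{uv}(i-1,j)-g_{uv}(i,j-1)+g_{uv}(i-1,j-1).
$$
Only one of the four terms has two odd arguments, so $|m(i,j)|\le W$.

Join $u$ to $v$ and to all negative anchors of $Q$. Join $v$ to all negative anchors of $R$. Between step $i$ of $R$ and step $j$ of $Q$, insert

- $W^2-\max\{0,-m(i,j)\}$ edges joining two negative anchors, and
- $\max\{0,m(i,j)\}$ edges joining two positive anchors.

By Lemma 3, different links use different pairs of regions, so these rules do not interfere.

Let $a_1,a_2,\dots$ and $b_1,b_2,\dots$ be the anchors of $R$ and of $Q$, and put
$$
h(a,b)=A_{uv}A_{ab}-A_{ub}A_{av},\qquad H_{uv}(p,q)=\sum_{e\le p}\ \sum_{e'\le q}h(a_e,b_{e'}).
$$
For $p=2Wi+p'$ with $0\le p'<2W$, set $\langle p\rangle=i$ if $p'\le W$, and $\langle p\rangle=i+1$ otherwise.

LEMMA 4. *We have $H_{uv}(p,q)\le g_{uv}(\langle p\rangle,\langle q\rangle)$, with equality if $p$ and $q$ are multiples of $2W$.*

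PROOF. If $a$ and $b$ are both negative, then $h(a,b)=A_{ab}-1\le0$. If both are positive, then $h(a,b)=A_{ab}\ge0$. Otherwise $h(a,b)=0$. The sum of $h$ over step $i$ of $R$ and step $j$ of $Q$ is therefore $m(i,j)$. Since $g_{uv}$ vanishes when an argument is zero, telescoping gives $H_{uv}(2Wi,2Wj)=g_{uv}(i,j)$.

Replacing $p$ by $2W\langle p\rangle$ either removes rows of negative anchors from the sum or adds rows of positive anchors. The former rows are nonpositive and the latter are nonnegative, so the sum does not decrease. The same holds for $q$. $\square$

### 3.3. Completing the Graph

We extend $G_0$ in four stages.

*Mirrors.* A *unit* is either a single anchor or the set of all items of one region. The reference order induces an order on the units of each layer. For every unit, add a vertex on the same layer and join it to all neighbors that the unit has in $G_0$. Call the resulting graph $G_1$. The new upper vertices form the set $X^*$, and the new lower vertices form $Y^*$. On both sets, we prescribe the *reverse* of the order of the units.

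There are $M(4KW+1)+M'(4K'W+1)=\tilde O(N^{1-\varepsilon/4})$ units, and $G_0$ has at most one edge between any two of them. Hence
$$
\Delta_1=\lceil N^{1-\varepsilon/5}\rceil
$$
bounds the number of units, all degrees in $G_1$, and the sum of the $G_1$-degrees of the items of any one region.

*Inner sorters.* We add two sorters for each of $X$ and $Y$. All four have length $t_1=\lceil10/\varepsilon\rceil$ and strength $2\Delta_1$.

- The *region sorter* labels every vertex by the index of its region, counted from zero. Its base is $\lceil M^{1/t_1}\rceil$ for $X$ and $\lceil M'^{1/t_1}\rceil$ for $Y$.
- The *anchor sorter* labels only the anchors, consecutively in reference order. Its base is $\lceil N^{1/t_1}\rceil$.

The left classes of the two sorters for $X$ form a set $Y^-$, and their right classes form a set $Y^+$. We prescribe linear orders on $Y^-$ and $Y^+$ that put both sorters in standard order, with the anchor sorter on the outside. The sorters for $Y$ give ordered sets $X^-$ and $X^+$ in the same way. Call the resulting graph $G_2$. We call the six sets $X^-,X^*,X^+,Y^-,Y^*,Y^+$, and their vertices, *rigid*.

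The inner sorters have $O(N^{1/t_1}\Delta_1)=O(N^{1-\varepsilon/10})$ vertices, and they increase the degrees in $X\cup Y$ by $O(\Delta_1)$. A vertex of an anchor sorter has degree at most $\Delta_1$. A vertex of the region sorter for $X$ is adjacent to $O(M^{1-1/t_1})$ regions, each with $\tilde O(N/M)$ vertices. Its degree is thus $\tilde O(N^{1-\varepsilon/(2t_1)})$. The same estimate holds for $Y$, whose regions have $\tilde O(N/M')$ vertices. So, with
$$
\gamma=\varepsilon/(3t_1),
$$
the number of rigid vertices and all degrees in $G_2$ are at most $N^{1-\gamma}$.

*Outer sorters.* For each layer, we add one sorter for its rigid vertices. The labels are distinct, smaller than $N$, and increasing along the prescribed order of each rigid set. Both sorters have length $t_2=\lceil24/\gamma\rceil$, base $\lceil N^{1/t_2}\rceil$, and strength $\lceil2N^{1-\gamma/2}\rceil$. They consist of $O(N^{\gamma/24})$ classes of $O(N^{1-\gamma/2})$ vertices each. The resulting graph $G_3$ has maximum degree $O(N^{1-\gamma/2})$.

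*Spine.* We divide $G_3$ into zones, in the order
$$
(\text{left outer classes}),\ X^-,\ Y^-,\ Y^*,\ X,\ Y,\ X^*,\ Y^+,\ X^+,\ (\text{right outer classes}).\tag{3}
$$
Each class of an outer sorter is a zone of its own, and both outer sorters are listed in standard order. We insert empty zones so that the layers alternate as required in §2.2. The final graph $G$ is obtained by adding a spine of width $\Lambda=\lceil N^{1-\gamma/12}\rceil$.

There are $O(N^{\gamma/24})$ zones. Altogether,
$$
G\text{ has }O(N^{1-\gamma/24})\text{ vertices other than the items.}\tag{4}
$$
In particular, $G$ has at most $N$ vertices. Moreover, $\Lambda^3\ge N^{3-\gamma/4}$, whereas $3N^2$ times the maximum degree of $G_3$ is $O(N^{3-\gamma/2})$. Hence Lemma 2 applies to $G$.

### 3.4. Optimal Drawings

A zoned drawing of $G$ is *admissible* if

(i) every rigid set is in its prescribed order;

(ii) the regions of $X$, and those of $Y$, appear one after another in reference order; and

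(iii) the anchors of every region are in reference order.

The order within a spine class or an outer class does not affect the number of crossings, so we regard it as fixed. Admissible drawings then differ only in how the items are placed within their regions.

LEMMA 5. *Consider a zoned drawing that satisfies* (i), *and let $x,x'$ both lie in $X$ or both lie in $Y$. Then*
$$
w(x,x')=w_1(x,x')+\tau_{\rm reg}(x,x')+\tau_{\rm anc}(x,x'),
$$
*where $w_1$ is the pull in $G_1$, and where the contributions $\tau_{\rm reg}$ and $\tau_{\rm anc}$ of the two inner sorters satisfy* (a) *and* (b) *of Lemma 1 with $\mu=2\Delta_1$.*

PROOF. Let $x,x'\in X$, and let $S$ be the spine class joined to $X$. The neighbors of $x$ and $x'$ lie in $Y^-,Y^*,S,Y,Y^+$, and by (3) these sets appear in this order. Apply Lemma 1 to the anchor sorter, delete this sorter, and apply the lemma to the region sorter.

It remains to show that the terms involving $S$ cancel once both sorters are deleted. Those with both vertices in $S$ cancel by antisymmetry. A vertex of $X$ has at most one neighbor in each lower unit, so it has equally many neighbors in $Y^*$ and in $Y$. As $S$ lies between these two sets, the terms with exactly one vertex in $S$ cancel as well.

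The proof for $Y$ is the same, because its spine class lies between $X$ and $X^*$. $\square$

LEMMA 6. *Some optimal drawing of $G$ is admissible.*

PROOF. Take a zoned optimal drawing, which exists by Lemma 2. By optimality, $w(x,x')\ge0$ whenever $x'$ directly follows $x$.

Suppose that (i) fails. Then some rigid zone contains a vertex $x$ directly followed by a vertex $x'$ of smaller label. Outside the outer sorter, both vertices are adjacent to the same spine class, and each has at most $N^{1-\gamma}$ further neighbors. By (3), all these neighbors lie between the left and right outer classes. The terms with both vertices in the spine class cancel, so Lemma 1 gives
$$
w(x,x')\le2\Lambda N^{1-\gamma}+N^{2-2\gamma}-4N^{2-\gamma}<0.
$$
This contradiction proves (i), and we may now use Lemma 5.

Suppose that (ii) fails. Then some vertex $x$ is directly followed by a vertex $x'$ of an earlier region. We have $\tau_{\rm reg}(x,x')\le-4\Delta_1^2$. We also have $\tau_{\rm anc}(x,x')\le0$, since anchors of earlier regions have smaller labels. Hence $w(x,x')\le\Delta_1^2-4\Delta_1^2<0$, again a contradiction.

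Finally, suppose that (iii) fails. Then some region has an anchor $a$ that is followed by a possibly empty set $I$ of its items and then by an anchor $a'$ of smaller label. Move $a$ directly behind $a'$. For $u\in I$, neither sorter contributes to $w(a,u)$. The $G_1$-degrees of the items in $I$ add up to at most $\Delta_1$. The number of crossings therefore changes by
$$
\sum_{u\in I}w(a,u)+w(a,a')\le\Delta_1^2+(\Delta_1^2-4\Delta_1^2)<0,
$$
which is impossible. $\square$

Let $\pi_0$ be the admissible drawing in which $X$ and $Y$ are in reference order. In an admissible drawing, let $p_u$ be the number of anchors to the left of an upper item $u$ within its region. Define $q_v$ in the same way for a lower item $v$. The mirrors now yield an exact formula.

LEMMA 7. *Every admissible drawing $\pi$ satisfies*
$$
\mathrm{cr}(G,\pi)=\mathrm{cr}(G,\pi_0)-2\sum_{\text{links }uv}H_{uv}(p_u,q_v).
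$$

PROOF. Call a pair of vertices *free* if both lie in the same region and at least one is an item. Write the signs of $\pi$ as $s=s_0+\theta$, where $s_0$ belongs to $\pi_0$. Then $\theta$ vanishes on all pairs that are not free. We substitute this into (1). The terms without $\theta$ give $\mathrm{cr}(G,\pi_0)$.

The terms that are linear in $\theta$ have the form $-\frac12\theta(x,x')w(x,x')$, where $\{x,x'\}$ is free and the pull is taken in $\pi_0$. We claim that this pull is zero. By Lemma 5 and Lemma 1(a), it equals $w_1(x,x')$. Assume that $x,x'\in X$; the other case is symmetric. Let $x$ and $x'$ have degrees $e$ and $e'$ in $G_0$.

The terms of $w_1(x,x')$ with one vertex in $Y^*$ and one in $Y$ add up to $ee'-ee'=0$. For $y\in Y$, let $y^*$ be the mirror vertex of its unit. The map $y\mapsto y^*$ sends the neighbors of $x$ in $Y$ bijectively to its neighbors in $Y^*$, and likewise for $x'$. It thus suffices to show that
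$$
s_0(y^*,y'^*)=-s_0(y,y')\qquad\text{for }y\in\Gamma(x)\cap Y,\ y'\in\Gamma(x')\cap Y.
$$
If $y$ and $y'$ lie in different units, this holds because $Y^*$ is in reverse order. If they lie in the same unit, then $y=y'$, because at most one item of a lower region has neighbors in the region of $x$ and $x'$. Both sides are then zero. This proves the claim.

The remaining terms are
$$
-\tfrac12\,\theta(x,x')\,\theta(y,y')\,(A_{xy}A_{x'y'}-A_{xy'}A_{x'y}),
$$
where $\{x,x'\}$ is a free pair of an upper region $R$ and $\{y,y'\}$ is a free pair of a lower region $Q$. The minor is zero unless all four vertices are incident to edges between $R$ and $Q$. In that case, $R$ and $Q$ are joined by a unique link $uv$, and $u$ and $v$ are the only items incident to such edges. The two pairs are therefore $\{u,a\}$ and $\{v,b\}$ for anchors $a$ and $b$, and the minor is $h(a,b)$.

Now $\theta(u,a)=-2$ for the first $p_u$ anchors of $R$, and $\theta(u,a)=0$ for the others. The same holds for $v$ and the first $q_v$ anchors of $Q$. The terms belonging to the link $uv$ thus add up to $-2H_{uv}(p_u,q_v)$. $\square$

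THEOREM 1. *Fix $k$, $d$, and $\varepsilon\in(0,1/2]$. From a $(k,d)$-system $F$ on $N$ variables, with $N$ sufficiently large, one can compute in polynomial time a simple bipartite graph $G$ and an integer $c_F$ with the following properties.*

(a) *The upper layer has $(1+o(1))\,N/((1-\varepsilon)\log N)$ vertices, and the lower layer has $O(N/\log N)$ vertices.*

(b) *For every assignment $\xi$ there is a drawing $\pi_\xi$ with $\mathrm{cr}(G,\pi_\xi)=c_F-2\,\mathrm{sat}(\xi)$. The vertex set of $G$ and the map $\xi\mapsto\pi_\xi$ depend only on $N$ and on the scopes of the constraints.*

(c) *We have $\mathrm{bcr}(G)=c_F-2\max_\xi\mathrm{sat}(\xi)$.*

PROOF. The construction above takes polynomial time, and (a) follows from (4). Set $c_F=\mathrm{cr}(G,\pi_0)-2r'\lambda$.

Given $\xi$, assign to every item its smallest value that agrees with $\xi$. Let $\pi_\xi$ be the admissible drawing in which an item of value $\alpha$ lies between steps $2\alpha-1$ and $2\alpha$ of its region, with ties broken by the reference order. By Lemma 4, we have $H_{uv}(p_u,q_v)=f_{uv}(\alpha_u,\beta_v)$ for every link. Lemma 7 and the equality case of (2) give the formula in (b). The Boolean functions of $F$ were used only to choose the edges between anchors and the corresponding edges at the mirrors. They do not affect the vertex set or any of the orders.

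For (c), take an optimal drawing that is admissible, using Lemma 6. If $\langle p_u\rangle=2\alpha-1$, give $u$ the value $\alpha$. If $\langle p_u\rangle$ is even, give $u$ any value. Treat the lower items in the same way. Since the rewards are nonnegative, Lemma 4 yields
$$
H_{uv}(p_u,q_v)\le g_{uv}(\langle p_u\rangle,\langle q_v\rangle)\le f_{uv}(\alpha_u,\beta_v).
$$
By Lemma 7 and (2), we obtain $\mathrm{bcr}(G)\ge c_F-2\,\mathrm{sat}(\xi)$ for the assignment $\xi$ described by the upper values. Together with (b), this proves (c). $\square$

## 4. Lower Bounds

We apply Theorem 1 first to arbitrary algorithms (§4.1) and then to linear and semidefinite relaxations (§4.2).

### 4.1. Exact Algorithms

ETH states that, for some $\eta>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\eta N})$. SETH states that for every $\eta>0$ there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\eta)N})$; see Impagliazzo and Paturi (2001).

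We need the sparsification lemma (Impagliazzo et al. 2001, Calabro et al. 2006). For all $k$ and $\eta>0$, there is a constant $d$ with the following property. In time $2^{\eta N}N^{O(1)}$, any $k$-CNF formula on $N$ variables can be written as a disjunction of at most $2^{\eta N}$ such formulas in which every variable occurs at most $d$ times. After discarding those with an empty clause, these formulas are $(k,d)$-systems. By Theorem 1(c), the satisfiability of each is decided by computing one bipartite crossing number.

THEOREM 2. (a) *Assume SETH. For every $\delta>0$ there is a constant $C$ such that no algorithm computes $\mathrm{bcr}(G)$ in time $O((n!)^{1-\delta})$ for all simple graphs whose smaller layer has $n$ vertices and whose larger layer has at most $Cn$ vertices.*

(b) *Assume ETH. There is a constant $c>0$ such that no algorithm computes $\mathrm{bcr}(G)$ in time $O(2^{cn\log n})$ for all simple graphs with $n$ vertices.*

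PROOF. Suppose that (a) fails for some $\delta$, where we may assume $\delta<1$. Let $k$ be arbitrary. Sparsify a given $k$-CNF formula with $\eta=\delta/4$, and apply Theorem 1 with $\varepsilon=\delta/2$ to each resulting formula.

Let $n$ be the size of the upper layer of such a graph. After adding isolated vertices if necessary, the lower layer has between $n$ and $Cn$ vertices, where $C$ depends only on $k$ and $\delta$. Moreover,
$$
\log n!\le n\log N=(1+o(1))\frac{N}{1-\delta/2}.
$$
Since $1-\delta\le(1-\delta/2)^2$, the assumed algorithm for this $C$ handles each graph in time $2^{(1-\delta/2+o(1))N}$. Hence $k$-SAT can be solved in time $2^{(1-\delta/4+o(1))N}$ for every $k$, contradicting SETH.

For (b), choose $\eta>0$ such that 3-SAT cannot be solved in time $O(2^{3\eta N})$. Sparsify with this $\eta$, and apply Theorem 1 with $\varepsilon=1/2$. The graphs have $n\le CN/\log N$ vertices in total, for some constant $C$, so that $n\log n\le CN$. An algorithm as in (b) with $c=\eta/C$ would then solve 3-SAT in time $2^{2\eta N}N^{O(1)}$. $\square$

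For every fixed $C$, enumerating the smaller layer takes time $n!\,2^{O(n)}=(n!)^{1+o(1)}$. The exponent in Theorem 2(a) is thus best possible.

Caroppo et al. (2024) also ask about single-exponential quantum algorithms. The proof of (b) shows that such an algorithm would solve 3-SAT in quantum time $O(2^{\eta N})$ for every $\eta>0$.

### 4.2. Linear and Semidefinite Programming

We use the model of Braun et al. (2019). Consider a problem in which all instances have the same set of solutions. A *relaxation* consists of a convex set $P$, a point of $P$ for each solution, and an affine function for each instance that takes the correct objective values at these points. Its *bound* for an instance is the optimal value of this function over $P$.

The relaxation is *linear* if $P$ is a polyhedron, and its size is then the number of inequalities. It is *semidefinite* if $P$ is given by a linear matrix inequality, and its size is then the order of the matrix. Equations are not counted.

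For crossing minimization with $n$ vertices per layer, the solutions are the drawings and the instances are the simple graphs on these layers. The linear and semidefinite programs of Buchheim et al. (2010), written with all product variables, are relaxations in this sense. They remain so if any fixed family of valid inequalities is added.

We need the following result of Pelleriti and Pokutta (2026, Main Theorems 2 and 3(i)). There are constants $d$ and $\kappa_0>0$ such that, for every large $N$ divisible by three, some 0–1 matrix $E$ with $N$ columns, three ones per row, and $d$ ones per column has the following property. Consider the problem of satisfying as many equations of $E\xi=b$ over $\mathbf F_2$ as possible, where the instances are the right-hand sides $b$. Every linear or semidefinite relaxation whose bound is always at most $3/2$ times the optimum has size at least $2^{\kappa_0N}$.

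THEOREM 3. *There is a constant $\kappa>0$ such that the following holds for all large $n$. For every linear or semidefinite relaxation of bipartite crossing minimization with $n$ vertices per layer and size less than $2^{\kappa n\log n}$, there is a simple graph $G$ whose bound is less than $\mathrm{bcr}(G)-\kappa n\log n$.*

PROOF. The systems $E\xi=b$ are $(3,d)$-systems with the same scopes. Theorem 1 with $\varepsilon=1/2$ turns them into graphs $G_b$ on a common vertex set, with integers $c_b$ and with drawings $\pi_\xi$ that do not depend on $b$. Both layers have at most $CN/\log N$ vertices, for some constant $C$.

Let $N$ be the largest multiple of three not exceeding $(n\log n)/C$. For large $n$ we have $N\ge n$, so both layers have at most $n$ vertices. We fill them up with isolated vertices in fixed positions. Choose $\kappa>0$ such that $\kappa n\log n\le\min\{\kappa_0,1/6\}\,N$ for all large $n$.

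Suppose that a relaxation with set $P$, points $z_\pi$, and functions $L_G$ has a bound of at least $\mathrm{bcr}(G)-\kappa n\log n$ for all $G$. Assign the point $z_{\pi_\xi}$ to the solution $\xi$, and the function $(c_b-L_{G_b})/2$ to the instance $b$. By Theorem 1(b), this is a relaxation of the same size for the systems of equations.

By Theorem 1(c), its bound exceeds the optimum by at most $N/12$. There are at least $N/3$ equations, and a random assignment satisfies half of them on average, so the optimum is at least $N/6$. The bound is therefore at most $3/2$ times the optimum. It follows that the size is at least $2^{\kappa_0N}\ge2^{\kappa n\log n}$. $\square$

The order $n\log n$ in the exponent cannot be improved, since the simplex with one vertex per drawing gives an exact linear relaxation of size $(n!)^2$. For a cutting plane method, Theorem 3 bounds the size of the whole family from which cuts are drawn, and not the number of cuts used on one instance.

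In the worst case, then, neither a new algorithm (assuming ETH) nor a stronger relaxation of this kind brings bipartite crossing minimization down to single-exponential complexity. Our results do not concern the random graphs used in computational studies. Two questions remain open. The constant $C$ in Theorem 2(a) depends on $\delta$, so the best exponent for two layers of equal size is not determined. Also, our graphs have vertices of large degree, and the proof does not exclude single-exponential time for graphs of bounded degree.
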